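\documentclass[letterpaper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Risk}{\mathfrak{R}}

\title{Sharp Rates for Categorical Matrix Completion\\ with Arbitrary Link Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a bounded $d_1\times d_2$ matrix from $m$ categorical observations generated through $K$ link functions, which need not be monotone. Suppose that the squared Hellinger distance between the response laws at $x$ and $y$ lies between $\kappa(x-y)^2$ and $\Gamma(x-y)^2$, and put $\eta=r(d_1+d_2)/m$. Over the nuclear norm class of Cao and Xie, with entry bound $\alpha$ and rank parameter $r$, we attain mean squared error $\mathcal{O}(\alpha\sqrt{\Gamma\eta}/\kappa)$. Over matrices of rank at most $r$ we attain $\mathcal{O}((\eta/\kappa)\log(e\Gamma/\kappa))$. Neither bound contains $K$ or a logarithm of the dimension. For every $K\ge3$ we construct links for which both bounds are optimal up to absolute constants. For these links the risk can exceed the two-point Hellinger bound by an arbitrarily large factor, which cannot happen with two categories. In contrast, for every log-concave link, with any number of categories, we show that the two-point bound is the minimax rate.
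\end{abstract}

\section{Introduction}

Ratings, survey answers and diagnoses take finitely many values, and a table of such data is usually far from complete. A common model draws each observed response from a distribution on $K$ categories that depends, through known link functions, on one entry of a hidden matrix $M$ of low or approximately low rank. The accuracy with which $M$ can be recovered depends on the dimensions, on the number of categories and on the shape of the links. The first dependence is well understood. This paper is about the other two.

Our starting point is the work of Cao and Xie \cite{CX}. With $\eta=r(d_1+d_2)/m$ and $m\ge(d_1+d_2)\log(d_1d_2)$, they state an upper bound and a lower bound on the mean squared error of respective orders
\begin{equation}\label{eq:old}
\frac{KL_\alpha}{\beta_\alpha^-}\,\alpha\sqrt\eta
\qquad\text{and}\qquad
\frac{1}{\sqrt{K\beta_\alpha^+}}\,\alpha\sqrt\eta ,
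\end{equation}
where the link constants are recalled in Section III. The ratio is $K^{3/2}L_\alpha\sqrt{\beta_\alpha^+}/\beta_\alpha^-$. We replace \eqref{eq:old} by bounds whose ratio is an absolute constant. Theorem \ref{thm:upper} gives the coefficient $\sqrt\Gamma/\kappa$ for arbitrary links and all sample sizes, and Theorem \ref{thm:lower} shows that this coefficient cannot be improved for any $K\ge3$. The upper Hellinger constant $\Gamma$ is needed because a link that oscillates quickly lets a small low-rank perturbation conceal a large change of the matrix. We show that the price of this effect is $\sqrt{\Gamma/\kappa}$ over the nuclear norm class and $\log(e\Gamma/\kappa)$ over the rank class. Theorem \ref{thm:lc} shows that there is no such price for log-concave links, and gives the minimax rate for each of them.

The model extends one-bit matrix completion \cite{DPVW,CZ}. For exactly low-rank matrices the closest results are those of Lafond, Klopp, Moulines and Salmon \cite{Lafond,Klopp}. For log-concave links, the leading term of the bound in \cite{Klopp} is of order $(L_\alpha^2/\kappa^2)\,\eta\log(d_1+d_2)$ in our notation. Their estimator solves a convex program and allows nonuniform sampling, but their lower bound does not match the dependence on the link. Rank-constrained likelihood methods for ordinal data are analyzed in \cite{Bhaskar,LW}, again with link-dependent constants. General Lipschitz losses are treated in \cite{ACL}, instance-dependent bounds for generalized linear models are given in \cite{Pop}, and the dimensional logarithm is removed for additive noise in \cite{LiuWeng}.

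We use several ideas from elsewhere. Estimation by pairwise tests goes back to Le Cam and Birg\'e \cite{LeCam,Birge}, and bounded antisymmetric substitutes for the log-likelihood ratio underlie $\rho$-estimation \cite{BBS}. Hellinger moduli of continuity come from \cite{DL}. Our deviation bound combines the use of Grothendieck's inequality in \cite{SS}, row and column weights in the spirit of \cite{FSS}, and a norm estimate from \cite{GT}. The lower bounds use Assouad's reduction and the second moment method for mixtures \cite{Tsybakov}, together with the familiar fact that a small number of noisy parities look like pure noise.

Section II describes the model and the estimator. Section III states the bounds, Section IV evaluates them for two families of links, and Section V lists what remains open. The proofs are in the appendix.

We write $[n]=\{1,\dots,n\}$, $d=d_1+d_2$ and $N=d_1d_2$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For probability vectors, $d_H^2(P,Q)=\sum_k(\sqrt{P_k}-\sqrt{Q_k})^2$, and $\TV$ is the total variation distance. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

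\section{Formulation}

Let $J=[-\alpha,\alpha]$. A \emph{link} is a vector $f=(f_1,\dots,f_K)$ of positive functions on $J$ that sum to one. Each index $(i,j)$ belongs to $\Omega$ independently with probability $p=m/N\in(0,1]$, and we observe independent responses
\[
Y_{ij}=k\quad\text{with probability }f_k(M_{ij}),\qquad (i,j)\in\Omega .
\]
The quantities $f$, $\alpha$ and $m$ are known. For an integer $r\ge1$, the matrix $M$ belongs to one of the classes
\[
\mathcal S_r=\{X\in J^{d_1\times d_2}:\|X\|_*\le\alpha\sqrt{rN}\},\qquad
\mathcal R_r=\{X\in J^{d_1\times d_2}:\operatorname{rank}X\le r\}\subset\mathcal S_r .
\]
Put
\[
\eta=\frac{rd}{m},\qquad \err(\widehat M)=\frac1N\|\widehat M-M\|_F^2,\qquad
\Risk(\mathcal M)=\inf_{\widehat M}\sup_{M\in\mathcal M}\E\err(\widehat M),\qquad h(x,y)=d_H(f(x),f(y)).
\]

A link is \emph{log-concave} if every $\log f_k$ is concave. Examples are the multinomial logistic model and any quantization of $x$ plus log-concave noise. A link is \emph{ordered} if, for some labelling of the categories, $f_k(y)/f_k(x)$ is nondecreasing in $k$ whenever $x<y$. A log-concave link need not be ordered or be an exponential family: take $f_1=(1+x)/4$, $f_2=e^x/4$ and $f_3=1-f_1-f_2$ with $\alpha=1/2$.

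The estimator of \cite{CX}, which we denote by $\widehat M_{\rm ML}$, maximizes $\sum_{(i,j)\in\Omega}\log f_{Y_{ij}}(X_{ij})$ over $\mathcal S_r$. Our main estimator compares candidates in pairs. It has a parameter $\lambda\in(0,1/4]$, it does not use $r$, and it is built in three steps.

\emph{1) The pairs to be compared.} Let $c_0$ be a small absolute constant, fixed in the proof of Lemma \ref{lem:win}. For $l=0,1,\dots$ define
\begin{equation}\label{eq:scales}
\epsilon_l=2^{-l}\alpha,\qquad
\kappa_l=\inf_{x,y\in J,\ |x-y|\ge\epsilon_l/4}\frac{h^2(x,y)}{(x-y)^2},\qquad
\rho_l=\frac{c_0\lambda^2m\kappa_l\epsilon_l^2}{d},
\end{equation}
\[
\mathcal D_l=\big\{\Delta\in\mathbb R^{d_1\times d_2}:\ \epsilon_l\sqrt N<\|\Delta\|_F\le2\epsilon_l\sqrt N,\ \ \|\Delta\|_*\le\epsilon_l\sqrt{\rho_lN}\big\}.
\]
These sets are disjoint and symmetric. We keep only the levels with $\mathcal D_l\neq\emptyset$, for which $\rho_l>1$ and so $\kappa_l>0$. Let $\mathcal N_l$ consist of a maximal $(\lambda\epsilon_l\sqrt N/50)$-separated subset of $\mathcal D_l$ in Frobenius norm, together with its negatives. Fix a rounding map $A:\mathcal D_l\to\mathcal N_l$ such that $A(-\Delta)=-A(\Delta)$ and $\|A(\Delta)-\Delta\|_F\le\lambda\epsilon_l\sqrt N/50$.

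\emph{2) The test for one entry.} For $u,v\in J$ put
\[
\psi_{u,v}(k)=\frac{f_k(v)-f_k(u)}{f_k(v)+f_k(u)},\qquad
D(u,v)=\sum_k\frac{(f_k(v)-f_k(u))^2}{f_k(v)+f_k(u)}\ \ge\ h^2(u,v).
\]
Let $\zeta(t)=\min\{1,(2-|t|)_+\}$. Given a number $a$ with $|a|\ge\epsilon_l/3$, put $s=\lambda|a|/8$ and, for $z\in s\mathbb Z$,
\[
u_z=z-\Big(\frac12-\frac\lambda4\Big)a,\qquad v_z=z+\Big(\frac12-\frac\lambda4\Big)a,\qquad
w_z(x,y)=\zeta\Big(\frac{x-z+a/2}{s}\Big)\,\zeta\Big(\frac{y-z-a/2}{s}\Big).
\]
If $x,y\in J$ and $w_z(x,y)>0$, then $x,u_z,v_z,y$ is a monotone sequence, so that $u_z,v_z\in J$. Moreover,
\begin{equation}\label{eq:geom}
|x-u_z|<4s\le\lambda|u_z-v_z|,\qquad |a|\ge|u_z-v_z|\ge\tfrac78|a|\ge\epsilon_l/4 .
\end{equation}
Hence $\vartheta_z=\kappa_l(u_z-v_z)^2/D(u_z,v_z)$ lies in $(0,1]$. Define
\[
\phi_{l,a}(x,y;k)=\sum_{z:\,w_z(x,y)>0}w_z(x,y)\,\vartheta_z\,\psi_{u_z,v_z}(k),
\]
and put $\phi_{l,a}=0$ if $|a|<\epsilon_l/3$. Changing the sign of $a$ exchanges $u_z$ and $v_z$, so $\phi_{l,-a}(y,x;k)=-\phi_{l,a}(x,y;k)$.

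\emph{3) The estimator.} If $X,X'\in J^{d_1\times d_2}$ and $X'-X\in\mathcal D_l$, let $A=A(X'-X)$ and
\[
T(X,X')=\sum_{(i,j)\in\Omega}\phi_{l,A_{ij}}(X_{ij},X'_{ij};Y_{ij})=-T(X',X).
\]
Let $\mathcal C$ be the set of $X\in J^{d_1\times d_2}$ such that $T(X,X')<0$ for every $X'$ for which $T(X,X')$ is defined. Choose
\begin{equation}\label{eq:est}
\widehat M_\lambda\in\mathcal C\quad\text{with}\quad\|\widehat M_\lambda\|_*\le\inf_{X\in\mathcal C}\|X\|_*+\alpha ,
\end{equation}
and put $\widehat M_\lambda=0$ if $\mathcal C$ is empty. The sample space is finite, so every such choice is measurable.

\section{Performance bounds}

We describe a link by the two constants
\[
\kappa=\inf_{x\ne y\in J}\frac{h^2(x,y)}{(x-y)^2},\qquad \Gamma=\sup_{x\ne y\in J}\frac{h^2(x,y)}{(x-y)^2}.
\]
Since $h^2\le2$, we have $\kappa\le1/(2\alpha^2)$. For a differentiable link, the constants in \eqref{eq:old} are $L_\alpha=\sup_{x,k}|f_k'(x)|/f_k(x)$ and the infimum $\beta_\alpha^-$ and supremum $\beta_\alpha^+$ over $J$ of $\max_kf_k'(x)^2/f_k(x)$. Let $I(x)=\sum_kf_k'(x)^2/f_k(x)$ be the Fisher information. The curve $\sqrt f$ has speed $\sqrt I/2$, and therefore
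\begin{equation}\label{eq:compare}
4\kappa\le4\Gamma=\sup_JI\le\min\{L_\alpha^2,\,K\beta_\alpha^+\}.
\end{equation}

The upper bound rests on three lemmas. Call a link \emph{$\lambda$-stable} if, whenever $u,v\in J$ and $x=u-\tau(v-u)\in J$ with $0\le\tau\le\lambda$, there is a function $g:[K]\to[-1,1]$ with
\begin{equation}\label{eq:stable}
g\ge\psi_{u,v},\qquad \sum_kf_k(x)g(k)\le-\tfrac14D(u,v),\qquad \sum_kf_k(x)g(k)^2\le40D(u,v).
\end{equation}
The function $g$ may depend on $x$. It appears only in the analysis.

\begin{lemma}\label{lem:stable}
A link with $\kappa>0$ and $\Gamma<\infty$ is $\lambda$-stable for $\lambda=\frac1{12}\sqrt{\kappa/\Gamma}$. A log-concave or ordered link is $\frac14$-stable.
\end{lemma}

The second lemma requires only a second moment of the Lipschitz constants. This is what allows $\sqrt\Gamma$ to replace $L_\alpha$.

\begin{lemma}\label{lem:dev}
Let $\xi_{ij}:J\to[-b,b]$ be independent random functions on a finite probability space. Suppose that $\sum_{ij}\sup_y\E\xi_{ij}(y)^2\le\Sigma^2$, and that the Lipschitz constant $W_{ij}$ of $\xi_{ij}$ satisfies $\E W_{ij}^2\le\sigma^2$. Fix $M\in J^{d_1\times d_2}$, $R>0$ and $t\ge d$. With probability at least $1-e^{-t}$, every $X\in J^{d_1\times d_2}$ with $\|X-M\|_*\le R$ satisfies
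\[
\sum_{ij}\big(\xi_{ij}(X_{ij})-\E\xi_{ij}(X_{ij})\big)\le C\big(\sigma R\sqrt d+\Sigma\sqrt t+bt\big).
\]
\end{lemma}

\begin{lemma}\label{lem:win}
If the link is $\lambda$-stable and $M\in J^{d_1\times d_2}$, then $\Prob\{M\in\mathcal C\}\ge1-2e^{-d}$.
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $f$ be any link with $\kappa>0$ and $\Gamma<\infty$. For all $K,d_1,d_2,r$ and $m$, each of the following bounds holds with probability at least $1-2e^{-d}$, and also in expectation.

(a) If $M\in\mathcal S_r$ and $\lambda=\frac1{12}\sqrt{\kappa/\Gamma}$, then
\[
\err(\widehat M_\lambda)\le C\,\frac{\alpha\sqrt\Gamma}{\kappa}\sqrt{\frac{r(d_1+d_2)}{m}} .
\]

(b) There is an estimator $\widetilde M$, depending on $r$, such that for $M\in\mathcal R_r$,
\[
\err(\widetilde M)\le C\,\frac{\log(e\Gamma/\kappa)}{\kappa}\cdot\frac{r(d_1+d_2)}{m}.
\]

(c) If $M\in\mathcal S_r$ and $f$ is differentiable with $L_\alpha<\infty$, then $\err(\widehat M_{\rm ML})\le C\alpha L_\alpha\sqrt\eta/\kappa$.
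\end{theorem}

\begin{remark}
The upper bound in \cite{CX} is derived from Lemma 2 of that paper, which asserts that $\kappa\ge\beta_\alpha^-/4$. Whenever this holds, \eqref{eq:compare} gives $\sqrt\Gamma/\kappa\le2L_\alpha/\beta_\alpha^-$. Part (a) then improves \eqref{eq:old} by a factor of order at least $K$ and removes the condition on $m$. Passing from $L_\alpha$ to $\sqrt\Gamma$ is a further gain of unbounded size: the link $(\varepsilon f,1-\varepsilon)$ has the same $L_\alpha$ as $f$, while $\Gamma$ is multiplied by $\varepsilon$. The removal of $K$ alone, as in (c), only requires treating the log-likelihood as a single Lipschitz loss, as is done in \cite{ACL}.
\end{remark}

\begin{remark}
For $K\ge3$ the inequality $\kappa\ge\beta_\alpha^-/4$ can fail, because its proof treats $K$ different mean value points as one. The link $f_k(x)=\frac13+\frac16\cos(2\pi x/\alpha+2\pi k/3)$, $k\in[3]$, has $L_\alpha<\infty$ and $\beta_\alpha^->0$. Yet $f(0)=f(\alpha)$, so no estimator is consistent. A global constant such as $\kappa$ is therefore needed.
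\end{remark}

Two more lemmas give the lower bound. The first reduces it to a testing problem for one column. Fix $x_+\neq x_-$ in $J$ and an integer $q\ge0$. Put $\delta=|x_+-x_-|$, and let $\nu\in[0,\delta/4]$ satisfy $|x_\pm|+\nu\le\alpha$. Let $t_1,t_2,\dots$ (the \emph{labels}) be i.i.d.\ vectors in $\mathbb R^q$, and let $\theta\in\mathbb R^q$ (the \emph{mask}) be independent of them, with $|\langle t_i,\theta\rangle|\le\nu$ almost surely. Apply the sampling and the link to the column $(x_\pm+\langle t_i,\theta\rangle)_{i\le n}$. Let $P_\pm^n$ be the joint law of the resulting observations and the labels $t_1,\dots,t_n$. The mask is not observed.

\begin{lemma}\label{lem:block}
Suppose that $\TV(P_+^{n_0},P_-^{n_0})\le1-c_1$ for an integer $n_0\ge1$.

(a) If $\sqrt q\,|\langle t_i,\theta\rangle|\le\nu$ almost surely, then $\Risk(\mathcal S_r)\ge cc_1\min\{\delta^2,\ \alpha\delta\sqrt{pn_0\eta}\}$.

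(b) If $r\ge q+1$, then $\Risk(\mathcal R_r)\ge cc_1\delta^2\min\{1,\ pn_0\eta/(q+1)\}$.
\end{lemma}

We apply this to a link that traces a spiral in the probability simplex. For $0<\gamma\le1/(9\alpha)$ and an integer $\Lambda\ge1$, let
\begin{equation}\label{eq:spiral}
f_k(x)=\frac13\Big[1+\gamma(2\alpha+x)\cos\Big(\frac{4\pi\Lambda x}{\alpha}+\frac{2\pi k}{3}\Big)\Big],\qquad k\in[3].
\end{equation}

\begin{lemma}\label{lem:spiral}
The link \eqref{eq:spiral} has $\kappa\ge\gamma^2/16$ and $L_\alpha\le60\gamma\Lambda$. Let $x_\pm=\pm\alpha/2$ and $\nu=\alpha/4$. In each of the following cases there are labels and a mask such that $\TV(P_+^n,P_-^n)\le1/2$:

(a) $q=\Lambda^2$, $\sqrt q\,|\langle t_i,\theta\rangle|\le\nu$ and $n\le\Lambda^2/(65p\gamma^2\alpha^2)$;

(b) $q=1$ and $n\le\log(e\Lambda)/(65p\gamma^2\alpha^2)$.
\end{lemma}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $K\ge3$, $\alpha>0$, $0<\kappa_\circ\le(36\alpha)^{-2}$ and $L\ge240\sqrt{\kappa_\circ}$. There is an analytic link with $K$ categories, $\kappa\ge\kappa_\circ$ and $2\sqrt\Gamma\le L_\alpha\le L$, such that for all $d_1,d_2,m$,
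\[
\Risk(\mathcal S_r)\ge c\min\Big\{\alpha^2,\ \frac{\alpha L}{\kappa_\circ}\sqrt\eta\Big\}\quad(r\ge1),\qquad
\Risk(\mathcal R_r)\ge c\min\Big\{\alpha^2,\ \frac{\eta}{\kappa_\circ}\log\frac{L^2}{\kappa_\circ}\Big\}\quad(r\ge2).
\]
\end{theorem}

\begin{remark}
Every differentiable link has $\kappa\le1/(2\alpha^2)$ and $L_\alpha\ge2\sqrt\kappa$, so Theorem \ref{thm:lower} covers the whole range of the parameters up to constants. The zero estimator has error at most $\alpha^2$. Hence, for each $K\ge3$, all three parts of Theorem \ref{thm:upper}, capped at $\alpha^2$, are optimal in terms of the constants that appear in them (with $r\ge2$ in part (b)).
\end{remark}

Under a shape constraint we can find the rate for each individual link. Define the two-point moduli
\[
\omega_{\mathcal S}=\sup_{x\ne y\in J}\min\Big\{(x-y)^2,\ \frac{\alpha|x-y|\sqrt\eta}{h(x,y)}\Big\},\qquad
\omega_{\mathcal R}=\sup_{x\ne y\in J}\min\Big\{(x-y)^2,\ \frac{(x-y)^2\,\eta}{h^2(x,y)}\Big\},
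\]
with $1/0=\infty$. If $\kappa>0$, then $\omega_{\mathcal S}\le\alpha\sqrt{\eta/\kappa}$ and $\omega_{\mathcal R}\le\eta/\kappa$. In both cases the ratio of the two sides tends to one as $\eta\to0$.

\begin{theorem}[Log-concave and ordered links]\label{thm:lc}
Let $f$ be log-concave or ordered, with any number of categories. With probability at least $1-2e^{-d}$, and in expectation, $\err(\widehat M_{1/4})$ is at most $C\omega_{\mathcal S}$ if $M\in\mathcal S_r$, and at most $C\omega_{\mathcal R}$ if $M\in\mathcal R_r$. If $m\le N/2$, then
\[
\Risk(\mathcal S_r)\asymp\omega_{\mathcal S},\qquad \Risk(\mathcal R_r)\asymp\omega_{\mathcal R}.
\]
The lower bounds in this display hold for every link.
\end{theorem}

\begin{remark}
Theorem \ref{thm:lc} assumes neither smoothness nor $\kappa>0$, and a single estimator attains both rates for all $r$. It reduces the order $(L_\alpha^2/\kappa^2)\eta\log d$ of \cite{Klopp} to $\eta/\kappa$ in our sampling model. A continuous link with $K=2$ and $\kappa>0$ is monotone, hence ordered. Thus three is the smallest number of categories for which Theorem \ref{thm:lower} is true.
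\end{remark}

\section{Examples}

We evaluate the bounds in closed form for two families. Consider first the multinomial logistic link $f_k(x)=\exp(a_k+b_kx-\Psi(x))$, where $\Psi$ is the normalizer, and let $I_-=\min_JI=\min_J\Psi''$. Then
\[
1-\tfrac12h^2(x,y)=\exp\Big(\Psi\big(\tfrac{x+y}2\big)-\tfrac12\Psi(x)-\tfrac12\Psi(y)\Big)\le e^{-I_-(x-y)^2/8}.
\]
Together with $\kappa\le\min\{I_-/4,1/(2\alpha^2)\}$, this gives $\kappa\asymp\min\{I_-,\alpha^{-2}\}$. Now take $a_k=0$, $b_k=k$ and $\alpha\ge1$. Here $I(x)$ is the variance of a truncated geometric law, and $I_-\asymp e^{-\alpha}$ uniformly in $K\ge2$. Since $L_\alpha\ge(K-1)/2$ and $\beta_\alpha^-\le I_-$, the upper bound in \eqref{eq:old} is at least $cK^2e^\alpha\alpha\sqrt\eta$. By Theorem \ref{thm:lc}, the true rate for small $\eta$ and $m\le N/2$ is $e^{\alpha/2}\alpha\sqrt\eta$, whatever the value of $K$.

For the spiral \eqref{eq:spiral} and small $\eta$, Theorem \ref{thm:upper} and Lemmas \ref{lem:block} and \ref{lem:spiral} give
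\[
\Risk(\mathcal S_r)\asymp\Lambda\,\frac{\alpha\sqrt\eta}{\gamma},\qquad
\Risk(\mathcal R_r)\asymp\log(e\Lambda)\,\frac{\eta}{\gamma^2}\quad(r\ge2).
\]
The two-point moduli are at most $4\alpha\sqrt\eta/\gamma$ and $16\eta/\gamma^2$, so they miss the factors $\Lambda$ and $\log(e\Lambda)$. The Fisher information is of order $\gamma^2\Lambda^2$ throughout $J$. Increasing $\Lambda$ therefore raises both the Fisher information at every point and the order of the minimax risk.

\section{Discussions}

Once the link is measured in Hellinger distance, the worst-case rate is the same for all $K\ge3$, and the rate for a log-concave link involves $K$ only through $h$. Two questions remain. First, the estimators $\widehat M_\lambda$ and $\widetilde M$ use exponentially large nets, and we give no efficient algorithm for them. Second, Theorem \ref{thm:lower} concerns the worst link with given constants. We do not have a formula for the risk of each individual link without a shape constraint. The spiral shows that the two-point modulus is not such a formula.

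\appendices
\section*{Proofs}

Besides symmetrization and Bernstein's inequality, we use the following standard results. The $\varepsilon_i$ are independent uniform signs.
\begin{itemize}
\item \emph{Contraction} \cite{LT}. If $\varphi_i$ is $W_i$-Lipschitz, then $\E\sup_x\sum_i\varepsilon_i\varphi_i(x_i)\le\E\sup_x\sum_i\varepsilon_iW_ix_i$, where $x$ ranges over any bounded set.
\item \emph{Sudakov's inequality} \cite{LT}. An $\epsilon$-separated set $\mathcal N$ in Euclidean space satisfies $\epsilon\sqrt{\log|\mathcal N|}\le C\,\E\max_{x\in\mathcal N}\langle G,x\rangle$, where $G$ is standard Gaussian. For a $d_1\times d_2$ Gaussian matrix, $\E\|G\|\le\sqrt{2d}$.
\item \emph{Grothendieck's inequality} (see \cite{SS}). For vectors $U_i,V_j$ of norm at most one, $\sum_{ij}B_{ij}\langle U_i,V_j\rangle\le2\max_{y\in\{\pm1\}^{d_2}}\sum_i|(By)_i|$.
\item \emph{Talagrand's inequality}, in the form implied by \cite[Theorem 1.1]{KR}. Let $Z$ be a supremum of sums of independent, not necessarily identically distributed, centered variables bounded by $2b$, each sum having variance at most $\Sigma^2$. Then $Z\le2\E Z+C(\Sigma\sqrt t+bt)$ with probability at least $1-e^{-t}$.
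\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
Let $P,Q,V$ be positive probability vectors on a finite set. Put $\psi=(Q-P)/(Q+P)$ and $D=\sum(P+Q)\psi^2$. Since $\sum(P+Q)\psi=0$,
\[
\E_P\psi=-D/2,\qquad \E_P\psi^2\le D,\qquad d_H^2(P,Q)\le D .
\]
Suppose that $d_H(V,P)\le d_H(P,Q)/12$. The triangle inequality and $|\psi|\le1$ give $(\E_V\psi^2)^{1/2}\le\frac{13}{12}\sqrt D$. By the Cauchy--Schwarz inequality,
\[
|\E_V\psi-\E_P\psi|\le d_H(V,P)\big[(\E_V\psi^2)^{1/2}+(\E_P\psi^2)^{1/2}\big]\le D/4 .
\]
We have shown that
\begin{equation}\label{eq:robust}
d_H(V,P)\le d_H(P,Q)/12\quad\Longrightarrow\quad \E_V\psi\le-D/4,\qquad\E_V\psi^2\le2D .
\end{equation}
From now on let $P=f(u)$, $Q=f(v)$ and $V=f(x)$. If $\lambda=\frac1{12}\sqrt{\kappa/\Gamma}$, then $h(x,u)\le\lambda\sqrt\Gamma|u-v|\le h(u,v)/12$. So $g=\psi$ satisfies \eqref{eq:stable}.

\emph{Ordered links.} Assume $u<v$; the other case follows by reversing both orders. Then $\psi$ is nondecreasing in $k$ and $x\le u$. The likelihood ratio order implies the stochastic order, so there is a coupling of $Y\sim V$ and $Y'\sim P$ with $Y\le Y'$. Put $g(k)=\E[\psi(Y')\mid Y=k]$. Then $g\ge\psi$ and $\E_Vg=-D/2$, and Jensen's inequality gives $\E_Vg^2\le D$.

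\emph{Log-concave links.} We have $u=(x+\tau v)/(1+\tau)$ with $\tau\le1/4$. Log-concavity and the inequality $y^\tau\le1+\tau(y-1)$ give, coordinatewise,
\begin{equation}\label{eq:lc}
V\le P\,(P/Q)^\tau\le P\Big(1-\frac{2\tau\psi}{1+\psi}\Big).
\end{equation}
Multiplying by $1+\psi$ and summing, we get $\E_V\psi\le(1-2\tau)\E_P\psi\le-D/4$.

It remains to control the second moment. Let
\[
B=\{k:\psi(k)<-1/2\},\qquad \mu=V(B),\qquad V^*=P(1-2\tau\psi+4\tau\psi^2).
\]
Then $0\le V^*\le\frac52P$, and \eqref{eq:lc} gives $V\le V^*$ outside $B$. Hence $\sum_{B^c}V\psi^2\le\frac52D$. If $\mu\le36D$, then $g=\psi$ satisfies \eqref{eq:stable}.

If $\mu>36D$, put $g=\psi$ outside $B$ and $g=-3\sqrt{D/\mu}$ on $B$. This value exceeds $-1/2$, so $g\ge\psi$. Also $\E_Vg^2\le\frac52D+9D$. The vector $G=V^*-V\mathbf 1_{B^c}$ satisfies $0\le G\le\frac52P$ and
\[
\sum G=\mu+\tau D+4\tau\E_P\psi^2\le\mu+\tfrac54D\le\tfrac85\mu .
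\]
Thus $|\sum G\psi|\le(\frac85\mu\cdot\frac52D)^{1/2}=2\sqrt{\mu D}$. Moreover, $\sum V^*\psi=-D/2+\tau\E_P[\psi^2(4\psi-2)]\le0$. It follows that
\[
\E_Vg=\sum V^*\psi-\sum G\psi-3\sqrt{\mu D}\le-\sqrt{\mu D}\le-D/4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dev}]
If $\|X-M\|_*\le R$, the singular value decomposition gives vectors with $X_{ij}-M_{ij}=\langle U_i,V_j\rangle$ and $\sum_i\|U_i\|^2=\sum_j\|V_j\|^2\le R$. Rounding up, we find positive integers $a_i,a_j'$ such that
\[
\|U_i\|^2\le a_iR/d_1,\qquad\|V_j\|^2\le a_j'R/d_2,\qquad\sum_ia_i\le2d_1,\qquad\sum_ja_j'\le2d_2 .
\]
There are at most $\binom{2d_1}{d_1}\binom{2d_2}{d_2}\le4^d$ choices of $(a,a')$. Fix one, and let $Z$ be the supremum of the centered sum over all $X\in J^{d_1\times d_2}$ that have a factorization with these bounds on $\|U_i\|$ and $\|V_j\|$.

Put $B_{ij}=\varepsilon_{ij}W_{ij}\sqrt{a_ia_j'}$. Symmetrization, contraction conditionally on $\xi$, and Grothendieck's inequality give
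\[
\E Z\le2\,\E\sup_X\sum_{ij}\varepsilon_{ij}W_{ij}(X_{ij}-M_{ij})\le\frac{4R}{\sqrt N}\,\E\max_{y\in\{\pm1\}^{d_2}}\sum_i|(By)_i| .
\]
The rows of $B$ are independent. We center the last sum, symmetrize with new signs $\varepsilon_i'$, and remove the absolute values by contraction:
\begin{align*}
\E\max_y\sum_i|(By)_i|
&\le\max_y\sum_i\E|(By)_i|+2\,\E\sum_j\Big|\sum_i\varepsilon_i'B_{ij}\Big|\\
&\le\sum_i\Big(\sum_j\E B_{ij}^2\Big)^{1/2}+2\sum_j\Big(\sum_i\E B_{ij}^2\Big)^{1/2}
\le2\sigma d_1\sqrt{d_2}+4\sigma d_2\sqrt{d_1}.
\end{align*}
Hence $\E Z\le24\sigma R\sqrt d$. Apply Talagrand's inequality with $3t$ in place of $t$ and take a union bound over $(a,a')$. The failure probability is at most $4^de^{-3t}\le e^{-t}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:win}]
Fix a level $l$ with $\mathcal D_l\ne\emptyset$ and put $H=m\kappa_l\epsilon_l^2$, so that $\rho_ld/\lambda^2=c_0H$. Sudakov's inequality and $\langle G,\Delta\rangle\le\|G\|\|\Delta\|_*$ give
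\begin{equation}\label{eq:net}
\log|\mathcal N_l|\le C\rho_ld/\lambda^2=Cc_0H .
\end{equation}
Fix $A\in\mathcal N_l$. We bound $T(M,X)$ for all $X\in J^{d_1\times d_2}$ such that $\Delta=X-M$ lies in $\mathcal D_l$ and is rounded to $A$.

\emph{A majorant.} If $|A_{ij}|<\epsilon_l/3$, put $\xi_{ij}=0$. Otherwise use the notation of Section II with $a=A_{ij}$ and $x=M_{ij}$. At most four grid points $z$ have $w_z(x,y)>0$ for some $y\in J$. For each of them, \eqref{eq:geom} and stability provide a function $g_z$ satisfying \eqref{eq:stable} for $(u_z,v_z,x)$. Summing over these $z$, define
\[
\xi_{ij}(y)=\mathbf 1_{\{(i,j)\in\Omega\}}\sum_zw_z(x,y)\vartheta_zg_z(Y_{ij}),\qquad
F_{ij}=\mathbf 1_{\{(i,j)\in\Omega\}}\sum_z\vartheta_z|g_z(Y_{ij})| .
\]
The $\xi_{ij}$ are independent, and $T(M,X)\le\sum_{ij}\xi_{ij}(X_{ij})$. Since $\vartheta_z^2D(u_z,v_z)\le\kappa_lA_{ij}^2$, we have
\[
|\xi_{ij}|\le F_{ij}\le4,\qquad \E F_{ij}^2\le640\,p\kappa_lA_{ij}^2 .
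\]
The Lipschitz constant of $\xi_{ij}$ is at most $8F_{ij}/(\lambda|A_{ij}|)$, and $\|A\|_F^2\le4N\epsilon_l^2$. So Lemma \ref{lem:dev} applies with $b=4$, $\Sigma^2=CH$ and $\sigma^2=Cp\kappa_l/\lambda^2$.

\emph{The mean.} Call $(i,j)$ good if $|A_{ij}|\ge\epsilon_l/3$ and $|\Delta_{ij}-A_{ij}|\le\lambda|A_{ij}|/16$. The sum of $A_{ij}^2$ over the other entries is at most
\[
N\epsilon_l^2/9+(16/\lambda)^2\|\Delta-A\|_F^2\le\big(1/9+(16/50)^2\big)N\epsilon_l^2\le N\epsilon_l^2/4 .
\]
Since $A\in\mathcal D_l$, the sum over good entries is at least $\frac34N\epsilon_l^2$. For a good entry, choose $z$ with $|M_{ij}-z+a/2|\le s/2$. Then $|X_{ij}-z-a/2|\le s$, so $w_z(M_{ij},X_{ij})=1$. Every term in every $\xi_{ij}$ has nonpositive mean. By \eqref{eq:geom} and \eqref{eq:stable},
\[
\sum_{ij}\E\xi_{ij}(X_{ij})\le-\frac{p\kappa_l}{4}\Big(\frac78\Big)^2\sum_{\rm good}A_{ij}^2\le-\frac H8 .
\]

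\emph{The fluctuation.} Use Lemma \ref{lem:dev} with $R=\epsilon_l\sqrt{\rho_lN}$ and $t=\log|\mathcal N_l|+\rho_ld\ge d$. By \eqref{eq:net}, the resulting bound is at most $C(\sqrt{c_0}+c_0)H$, where $C$ does not depend on $c_0$. Fix $c_0$ so that this is less than $H/8$. A union bound over $A$ shows that, with probability at least $1-e^{-\rho_ld}$, we have $T(M,X)<0$ whenever $X-M\in\mathcal D_l$.

Finally, $\kappa_l$ is nonincreasing in $l$, so $\rho_l\ge4\rho_{l+1}$. Only levels with $\rho_l>1$ occur. The total failure probability is therefore at most $\sum_{n\ge0}e^{-4^nd}\le2e^{-d}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
By transposition we may assume $d_1\le d_2$, so that $r/d_1\ge p\eta/2$. Put $n=\min\{n_0,d_1\}$ and $\bar x=(x_++x_-)/2$. Take $b$ disjoint groups of $n$ rows, with $b$ chosen below, and set all other rows to zero. Give each row in a group an independent label, and reveal the labels to the estimator. A \emph{block} is the intersection of a group with a column. Give each block an independent uniform sign and an independent mask $\theta$, and fill it with the entries $x_\pm+\langle t_i,\theta\rangle$. This defines a random matrix $M\in J^{d_1\times d_2}$.

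Given the labels, the blocks are independent. Hence any guess of the sign of a block is wrong with probability at least $(1-\TV(P_+^n,P_-^n))/2\ge c_1/2$. Guess the sign by comparing the average of $\widehat M$ over the block with $\bar x$. When the guess is wrong, the block averages of $\widehat M$ and $M$ differ by at least $\delta/2-\nu\ge\delta/4$, so the squared error on the block is at least $n\delta^2/16$. Therefore
\begin{equation}\label{eq:assouad}
\E\err(\widehat M)\ge\frac{c_1\delta^2}{32}\cdot\frac{bn}{d_1}.
\end{equation}

(a) On the $bn$ selected rows, $M$ is the sum of three matrices: the constant $\bar x$, a matrix of rank at most $b$ with entries $\pm\delta/2$, and the mask part. The mask part has rank at most $bq$ and entries bounded by $\nu/\sqrt q$; it vanishes if $q=0$. Using $\|X\|_*\le\sqrt{\operatorname{rank}X}\,\|X\|_F$ for each part gives
\[
\|M\|_*\le\sqrt{bnd_2}\,\big(|\bar x|+(\delta/2+\nu)\sqrt b\big).
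\]
Let
\[
b^*=\min\Big\{\frac{d_1}{4n},\ \frac{\alpha}{2\delta}\sqrt{\frac{rd_1}{n}}\Big\},\qquad b=\max\{1,\lfloor b^*\rfloor\}.
\]
If $b=1$, then $\|M\|_*\le\alpha\sqrt N$, because $|\bar x|+\delta/2+\nu\le\alpha$. Otherwise $b\le b^*$, and $\|M\|_*\le\frac\alpha2\sqrt N+\frac\alpha2\sqrt{rN}$. In both cases $M\in\mathcal S_r$. If $n=d_1$, then $bn/d_1=1$. If $n=n_0$, then $b\ge b^*/2$ gives $bn/d_1\ge\frac18\min\{1,(\alpha/\delta)\sqrt{rn_0/d_1}\}$. Now apply \eqref{eq:assouad}.

(b) Take $b=\min\{\lfloor r/(q+1)\rfloor,\lfloor d_1/n\rfloor\}$. Each group has rank at most $q+1$, so $M\in\mathcal R_r$. Moreover, $bn/d_1\ge\frac12\min\{1,rn_0/((q+1)d_1)\}$. Apply \eqref{eq:assouad} again.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spiral}]
Put $Z(x)=\gamma(2\alpha+x)e^{4\pi\mathrm i\Lambda x/\alpha}$. Then $|Z|\le3\gamma\alpha\le1/3$, so $2/9\le f_k\le4/9$. Summing over the cube roots of unity gives
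\[
\sum_k(f_k(x)-f_k(y))^2=\tfrac16|Z(x)-Z(y)|^2,\qquad 3\sum_kf_k(x)f_k(y)=1+\tfrac12\operatorname{Re}\big(Z(x)\overline{Z(y)}\big).
\]
Hence $h^2(x,y)\ge\frac3{32}(|Z(x)|-|Z(y)|)^2\ge\gamma^2(x-y)^2/16$. Also $L_\alpha\le\frac32\gamma(1+12\pi\Lambda)\le60\gamma\Lambda$.

Let $P_0^n$ be the law with the same labels and sampling, but with independent uniform responses. Fix one of the two signs, let $\theta'$ be an independent copy of $\theta$, and define
\[
G=G(\theta,\theta')=\E_t\operatorname{Re}\Big(Z(x_\pm+\langle t,\theta\rangle)\,\overline{Z(x_\pm+\langle t,\theta'\rangle)}\Big).
\]
The coordinates are independent given the mask, so
\[
1+\chi^2(P_\pm^n\,\|\,P_0^n)=\E(1+pG/2)^n\le\E e^{npG/2}.
\]
It suffices to show that the right side is at most $5/4$. Indeed, then $\TV(P_\pm^n,P_0^n)\le\frac12\sqrt{\chi^2}\le\frac14$ for both signs.

(a) Let $s=\alpha/(4\Lambda)$, which is half a period. Let $\theta$ be uniform on $\{\pm1\}^q$, and let $t=\frac s2(e_a+e_b)$, where $a,b$ are independent and uniform on $[q]$ and $e_a$ is a coordinate vector. Then $\langle t,\theta\rangle\in\{0,\pm s\}$ and $\sqrt q\,s=\nu$. The phase factor of $Z$ is $1$ at $x_\pm$ and is $-1$ at distance $s$ from $x_\pm$. With $R=Z(x_\pm)\le\frac52\gamma\alpha$, this gives
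\[
Z(x_\pm+\langle t,\theta\rangle)=-R\,\theta_a\theta_b-\frac{\gamma s}{2}(\theta_a+\theta_b).
\]
Thus the radius $R$, which determines the sign of the block, is multiplied by a parity of the mask. Let $U=\langle\theta,\theta'\rangle/q$, and let $\bar\theta,\bar\theta'$ be the coordinate averages. Then
\[
G=R^2U^2+R\gamma s\,U(\bar\theta+\bar\theta')+\frac{\gamma^2s^2}{2}(U+\bar\theta\bar\theta')
\le(R|U|+\gamma s)^2\le13\gamma^2\alpha^2\Big(U^2+\frac1q\Big).
\]
The bound on $n$ yields $npG/2\le(qU^2+1)/10$. Since $\sqrt q\,U$ is a normalized sum of independent signs, $\E e^{\tau qU^2}\le(1-2\tau)^{-1/2}$ for $0\le\tau<1/2$. Hence $\E e^{npG/2}\le e^{1/10}(4/5)^{-1/2}<5/4$.

(b) Let $t$ be uniform on $[-1,1]$ and let $\theta$ be uniform on $[-\alpha/4,\alpha/4]$. With $R$ as above and $\varphi=4\pi\Lambda|\theta-\theta'|/\alpha$,
\[
G=\frac12\int_{-1}^1\Pi(t)\cos(\varphi t)\,dt,\qquad\Pi(t)=(R+\gamma t\theta)(R+\gamma t\theta').
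\]
We have $|\Pi|\le9\gamma^2\alpha^2$ and $|\Pi'|\le2\gamma^2\alpha^2$. The trivial bound and integration by parts give $G\le12\gamma^2\alpha^2\min\{1,1/\varphi\}$. Hence $npG/2\le S\min\{1,1/\varphi\}$ with $S=\frac1{10}\log(e\Lambda)$. Furthermore,
\[
\Prob\{\varphi\le\sqrt\Lambda\}\le\frac1{\pi\sqrt\Lambda},\qquad \frac S{\sqrt\Lambda}\le\frac18,\qquad e^S-1\le\frac{e^{5S}-1}5\le\frac{\sqrt{e\Lambda}}5 .
\]
Therefore
\[
\E e^{npG/2}\le e^{S/\sqrt\Lambda}+\frac{e^S-1}{\pi\sqrt\Lambda}\le e^{1/8}+\frac{\sqrt e}{5\pi}<\frac54 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(a) By Lemmas \ref{lem:stable} and \ref{lem:win}, we may assume $M\in\mathcal C$. Suppose that $\Delta=\widehat M_\lambda-M\neq0$, and let $l$ satisfy $\epsilon_l<\|\Delta\|_F/\sqrt N\le2\epsilon_l$. Both matrices lie in $\mathcal C$ and $T$ is antisymmetric, so $\Delta\notin\mathcal D_l$. By \eqref{eq:scales}, this means that
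\begin{equation}\label{eq:key}
c_0\lambda^2\kappa_l\epsilon_l^4<\frac dm\cdot\frac{\|\Delta\|_*^2}{N}.
\end{equation}
By \eqref{eq:est}, $\|\Delta\|_*\le2\|M\|_*+\alpha\le3\alpha\sqrt{rN}$, and so
\begin{equation}\label{eq:ball}
\kappa_l\epsilon_l^4<9\alpha^2\eta/(c_0\lambda^2).
\end{equation}
The claim follows from $\kappa_l\ge\kappa$ and $\err(\widehat M_\lambda)\le4\epsilon_l^2$.

(b) This part is the classical construction of \cite{LeCam,Birge}. Associate with $X$ the probability vector $(f_k(X_{ij})/N)_{i,j,k}$, and let $\bar h(X,X')$ be the Hellinger distance between two such vectors. Then
\[
\kappa\|X-X'\|_F^2\le N\bar h^2(X,X')\le\Gamma\|X-X'\|_F^2 .
\]
Let $\epsilon^2=C_1\eta\log(e\Gamma/\kappa)$, and let $\mathcal N$ be a maximal subset of $\mathcal R_r$ whose $\bar h$-distances exceed $\epsilon$. Put $T_0(A,A')=\sum_{(i,j)\in\Omega}\psi_{A_{ij},A'_{ij}}(Y_{ij})$. Let $\widetilde M$ be any $A\in\mathcal N$ such that $T_0(A,A')<0$ for all $A'\in\mathcal N$ with $\bar h(A,A')\ge12\epsilon$. If there is none, put $\widetilde M=0$.

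Fix $A^*\in\mathcal N$ with $\bar h(A^*,M)\le\epsilon$. If $\bar h(A^*,A)\ge12\epsilon$, apply \eqref{eq:robust} to the vectors associated with $A^*$, $A$ and $M$. It shows that $T_0(A^*,A)$ has mean at most $-mD/4$ and variance at most $2mD$, where $D\ge\bar h^2(A^*,A)$. Its $N$ summands are independent and bounded by one, so Bernstein's inequality gives
\[
\Prob\{T_0(A^*,A)\ge0\}\le e^{-cm\bar h^2(A^*,A)} .
\]

A matrix of rank at most $2r$ and Frobenius norm at most one can be written as $UV^T$, where $U,V$ have $2r$ columns, $\|U\|\le1$ and $\|V\|_F\le1$. Covering each factor in its own norm shows that $(1+4/\tau)^{2rd}$ Frobenius balls of radius $\tau$ cover all such matrices. The differences $A-A^*$ with $\bar h(A^*,A)<24\cdot2^l\epsilon$ have rank at most $2r$, norm at most $24\cdot2^l\epsilon\sqrt{N/\kappa}$, and mutual distances greater than $\epsilon\sqrt{N/\Gamma}$. Summing over the shells $12\cdot2^l\epsilon\le\bar h<24\cdot2^l\epsilon$, the probability that $A^*$ fails one of its comparisons is at most
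\[
\sum_{l\ge0}\big(1+192\cdot2^l\sqrt{\Gamma/\kappa}\big)^{2rd}e^{-c4^lm\epsilon^2}\le e^{-d},
\]
if the absolute constant $C_1$ is large enough. Outside this event, antisymmetry forces $\bar h(\widetilde M,A^*)<12\epsilon$. Hence $\err(\widetilde M)\le169\epsilon^2/\kappa$.

(c) Apply Lemma \ref{lem:dev} to $\xi_{ij}(y)=\mathbf 1_{\{(i,j)\in\Omega\}}\log\big(f_{Y_{ij}}(y)/f_{Y_{ij}}(M_{ij})\big)$ with
\[
b=2\alpha L_\alpha,\qquad\Sigma=b\sqrt m,\qquad\sigma=L_\alpha\sqrt p,\qquad R=2\alpha\sqrt{rN},\qquad t=d .
\]
The Kullback--Leibler divergence dominates $d_H^2$, so $\sum_{ij}\E\xi_{ij}(X_{ij})\le-p\kappa\|X-M\|_F^2$ for each fixed $X$. The sum $\sum_{ij}\xi_{ij}(X_{ij})$ is nonnegative at the maximizer. Therefore
\[
\err(\widehat M_{\rm ML})\le C\frac{\alpha L_\alpha}{\kappa}\Big(\sqrt\eta+\frac dm\Big).
\]
This proves the claim for $\eta\le1$. For $\eta>1$, use $\err\le4\alpha^2$ and $\alpha L_\alpha/\kappa\ge2\alpha/\sqrt\kappa\ge2\alpha^2$.

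In all three parts the exceptional event adds at most $8\alpha^2e^{-d}\le8\alpha^2/N$ to the expectation. This is absorbed in the stated bounds, because $\eta\ge2/N$ and $\kappa\le\min\{\Gamma,1/(2\alpha^2)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For $K=3$, use \eqref{eq:spiral} with $\gamma=4\sqrt{\kappa_\circ}\le1/(9\alpha)$ and $\Lambda=\lfloor L/(240\sqrt{\kappa_\circ})\rfloor$. Then $\Lambda\ge1$ and $\Lambda\ge L/(480\sqrt{\kappa_\circ})$. Lemma \ref{lem:spiral} and \eqref{eq:compare} give $\kappa\ge\kappa_\circ$ and $2\sqrt\Gamma\le L_\alpha\le L$.

Since $65p\gamma^2\alpha^2<1$, both bounds on $n$ in Lemma \ref{lem:spiral} exceed one. Taking their integer parts as $n_0$ loses at most a factor of two. Lemma \ref{lem:block}, with $\delta=\alpha$ and $c_1=1/2$, now gives
\[
\Risk(\mathcal S_r)\ge c\min\Big\{\alpha^2,\frac{\alpha\Lambda\sqrt\eta}{\gamma}\Big\},\qquad
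\Risk(\mathcal R_r)\ge c\min\Big\{\alpha^2,\frac{\eta\log(e\Lambda)}{\gamma^2}\Big\}\quad(r\ge2).
\]
These are the stated bounds, because $\Lambda/\gamma\ge cL/\kappa_\circ$ and $\log(e\Lambda)\ge c\log(L^2/\kappa_\circ)$.

For $K>3$, split the third category into $K-2$ equally likely categories. This changes neither $h$ nor $L_\alpha$. The splitting is independent of $M$, so it does not change the minimax risks either.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lc}]
\emph{Upper bounds.} By Lemmas \ref{lem:stable} and \ref{lem:win}, $M\in\mathcal C$ with probability at least $1-2e^{-d}$. On this event define $\Delta$ and $l$ as in the proof of Theorem \ref{thm:upper}(a). Then \eqref{eq:key} holds with $\lambda=1/4$.

If $M\in\mathcal S_r$, then \eqref{eq:ball} also holds. By the definition of $\kappa_l$, there are $x,y\in J$ with $|x-y|\ge\epsilon_l/4$ and $h^2(x,y)\epsilon_l^4\le C\alpha^2\eta(x-y)^2$. These two inequalities give $\epsilon_l^2\le C\omega_{\mathcal S}$.

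If $M\in\mathcal R_r$, we use the decomposition of \cite{RFP}. Obtain $\Delta_2$ by projecting $\Delta$, on the left and on the right, onto the orthogonal complements of the column and row spaces of $M$. Put $\Delta_1=\Delta-\Delta_2$. Then $\operatorname{rank}\Delta_1\le2r$ and $\|\Delta_1\|_F\le\|\Delta\|_F$, and \eqref{eq:est} gives
\[
\|M\|_*+\alpha\ge\|M+\Delta\|_*\ge\|M\|_*+\|\Delta_2\|_*-\|\Delta_1\|_* .
\]
Hence $\|\Delta\|_*\le2\sqrt{2r}\|\Delta\|_F+\alpha$. The pair $(-\alpha,\alpha)$ shows that both moduli are at least $\alpha^2/N$, so there is nothing to prove if $\|\Delta\|_F\le\alpha$. Otherwise $\|\Delta\|_*\le8\epsilon_l\sqrt{rN}$, and \eqref{eq:key} gives $\kappa_l\epsilon_l^2<C\eta$. There are then $x,y$ with $|x-y|\ge\epsilon_l/4$ and $h^2(x,y)\epsilon_l^2\le C\eta(x-y)^2$, whence $\epsilon_l^2\le C\omega_{\mathcal R}$. In both cases the exceptional event adds at most $8\alpha^2/N$ to the expectation, and this is absorbed.

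\emph{Lower bounds.} Let $f$ be any link and let $p\le1/2$. Fix $x\neq y$, write $h=h(x,y)$, and use Lemma \ref{lem:block} with $x_+=x$, $x_-=y$ and $q=\nu=0$. If $h=0$, then $n_0$ may be arbitrarily large. Otherwise take $n_0=\lceil1/(ph^2)\rceil$. Since $ph^2\le1$, the Hellinger affinity of $P_+^{n_0}$ and $P_-^{n_0}$ is
\[
(1-ph^2/2)^{n_0}\ge e^{-n_0ph^2}\ge e^{-2}.
\]
The quantity $1-\TV$ is at least half the squared affinity \cite{Tsybakov}, so we may take $c_1=e^{-4}/2$. Insert $pn_0\ge1/h^2$ into both parts of Lemma \ref{lem:block} and take the supremum over $x$ and $y$.
\end{proof}

\end{document}
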